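# Generalized ADMM with a Relaxation Matrix: The Exact Bound on the Indefinite Proximal Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a scalar relaxation factor $r$, the linearized generalized ADMM converges when its proximal parameter exceeds $(3+r)/4$, and this bound is optimal. We ask what happens when each constraint has its own factor or, more generally, when $r$ is replaced by a constant real matrix $R$. Fix a nonzero coefficient matrix $B$ for the second block, and a proximal matrix for which the quadratic part of the second subproblem is positive definite. We determine exactly when the method converges on all convex problems with this $B$ that have a saddle point and solvable subproblems. The matrix $R$ must be symmetric with $\|R\|<1$. In addition, the scalar bound must hold in every direction $y$, with $r$ replaced by the mean of the eigenvalues of $R$ along $By$ that is generated by $(1+r)^2/(1-r)$. The natural guess $(3I+R)/4$ is insufficient, and can underestimate the threshold by a factor arbitrarily close to two. Under the exact condition we also obtain an ergodic $O(1/t)$ rate.

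**Keywords.** Alternating direction method of multipliers, relaxation matrix, indefinite proximal term, necessary and sufficient condition, convergence rate.

## 1 Introduction

We study the separable convex program
$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$
where $A\in\mathbb R^{m\times n_1}$, $0\ne B\in\mathbb R^{m\times n_2}$, the functions $\theta_i$ are finite and convex, and $\mathcal X,\mathcal Y$ are nonempty closed convex sets. No rank condition is imposed. For $\beta>0$, let
$$\mathcal L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .$$

The alternating direction method of multipliers (ADMM) [4, 6] minimizes $\mathcal L_\beta$ in $x$ and $y$ in turn. Its generalized version [3] adds a relaxation step, and a proximal term is often used to simplify the $y$-subproblem. Together these give
$$\begin{cases}
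x^{k+1}\in\arg\min\{\mathcal L_\beta(x,y^k,\lambda^k)\mid x\in\mathcal X\},\\
\lambda^{k+\frac12}=\lambda^k-\beta R\,(Ax^{k+1}+By^k-b),\\
y^{k+1}=\arg\min\{\mathcal L_\beta(x^{k+1},y,\lambda^{k+\frac12})+\frac12\|y-y^k\|^2_{D_0}\mid y\in\mathcal Y\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-\beta(Ax^{k+1}+By^{k+1}-b),
\end{cases}\tag{1.2}$$
with $R=rI$ and $r\in(-1,1)$. The linearized method uses
$$D_0=\tau\beta\|B\|^2I-\beta B^TB,\tag{1.3}$$
so a smaller $\tau$ means a longer primal step.

Indefinite proximal terms were analyzed by Li, Sun and Toh [11]. For $r=0$, He, Ma and Yuan [7] found the optimal bound $\tau>3/4$. Gao and Ma [5] gave a sufficient bound for general $r$, and Jiang, Wu and Cai [9] improved it to the optimal one,
$$\tau>\frac{3+r}4 .\tag{1.4}$$
Related bounds for the primal-dual hybrid gradient method cover matrix preconditioners [13] and a scalar extrapolation parameter [1, 16].

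By (1.4), over-relaxation is paid for with a shorter primal step. This suggests over-relaxing only those constraints on which $B$ is small, that is, taking $R$ to be a matrix. Matrix-valued relaxation has been studied for ADMM without linearization [12], but we know of no result that combines it with an indefinite proximal term.

Since (1.4) is affine in $r$, one expects the condition
$$M\succ\tfrac14B^T(3I+R)B,\qquad\text{where}\quad M:=B^TB+D_0/\beta .\tag{1.5}$$
This turns out to be insufficient. To state the correct condition, put
$$\varphi(r)=\frac{(1+r)^2}{1-r},\qquad \tau_\kappa(r)=\frac{1+2\kappa+\kappa^2\varphi(r)}{1+4\kappa}\quad(\kappa\ge0).$$
The function $\varphi$ is an increasing, strictly convex bijection from $(-1,1)$ to $(0,\infty)$. For symmetric $R$ with $\|R\|<1$ and $v\ne0$, define
$$\bar r(v)=\varphi^{-1}\!\left(\frac{v^T\varphi(R)v}{\|v\|^2}\right).$$
If $R=\operatorname{diag}(r_i)$, this is the $\varphi$-mean of the $r_i$ with weights $v_i^2$.

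We call (1.1) *admissible* if its Lagrangian has a saddle point and the $x$-subproblem has a solution for every $(y,\lambda)$. We say that (1.2) *converges* if, from every starting point, $(Ax^k,y^k,\lambda^k)\to(Ax^*,y^*,\lambda^*)$ for some saddle point $(x^*,y^*,\lambda^*)$.

**Theorem 1.1.** *Fix $\beta>0$, $B\neq0$, a symmetric $D_0$ with $M\succ0$, and any $R\in\mathbb R^{m\times m}$. The following are equivalent.*

*(a) The scheme (1.2) converges on every admissible problem with this $B$.*

*(b) It converges on every problem with this $B$ in which $A=I$, $b=0$, the sets $\mathcal X,\mathcal Y$ are subspaces, and $\theta_1,\theta_2$ are positive semidefinite quadratic forms.*

*(c) $R=R^T$, $\|R\|<1$, and*
$$y^TMy>\frac{3+\bar r(By)}4\,\|By\|^2\qquad\text{whenever }By\ne0.\tag{1.6}$$

*(d) $R=R^T$, $\|R\|<1$, and*
$$M\succ B^T\tau_\kappa(R)B\qquad\text{for some }\kappa>0.\tag{1.7}$$

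For $R=rI$ and the choice (1.3), condition (1.6) is (1.4).

The proofs in [7, 9] compare the $y$-subproblems of consecutive iterations. We keep that comparison and add one between $x$-subproblems that are *two* iterations apart. The use of monotonicity inequalities with time lags goes back to Zames and Falb [17]; see [10] for its role in optimization. What matters here is a choice of lags and weights that loses nothing for any $R$.

Section 2 collects preliminaries and proves (c)⇔(d). Section 3 constructs a Lyapunov function, and Section 4 derives (d)⇒(a) and the convergence rate. Section 5 proves (b)⇒(c). As (a)⇒(b) is immediate, this establishes Theorem 1.1. Section 6 discusses parameter choices, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Basic properties and definitions

We write $\|y\|_D^2=y^TDy$ for every symmetric $D$, definite or not. Put
$$\Gamma=I+R,\qquad N=I-R,\qquad D=D_0/\beta=M-B^TB .$$
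Until Section 5.2, $R$ is symmetric with $\|R\|<1$. Thus $\Gamma$ and $N$ are commuting positive definite matrices, $\Gamma+N=2I$, and $\varphi(R)=\Gamma^2N^{-1}$.

Direct expansion gives
$$\tau_\kappa(r)=\frac{3+r}4+\frac{\big(1-r-2\kappa(1+r)\big)^2}{4(1+4\kappa)(1-r)} .\tag{2.1}$$
Hence $(3+r)/4$ is the minimum of $\tau_\kappa(r)$ over $\kappa$, attained only at $\kappa_r=\frac{1-r}{2(1+r)}$. Since $\tau_\kappa$ is affine in $\varphi$,
$$v^T\tau_\kappa(R)v=\tau_\kappa(\bar r(v))\,\|v\|^2 .\tag{2.2}$$

The next lemma adapts a classical argument for overdamped quadratic pencils; see [2].

**Lemma 2.1.** *Conditions (1.6) and (1.7) are equivalent.*

*Proof.* By (2.1) and (2.2), (1.7) implies (1.6).

Conversely, assume (1.6). Its right-hand side, extended by zero to $\ker B$, is continuous in $y$. So (1.6) and $M\succ0$ remain valid with $M-\varepsilon I$ in place of $M$ for some $\varepsilon>0$. For $y\neq 0$, set
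$$F(\kappa)=M-\varepsilon I-B^T\tau_\kappa(R)B,\qquad I(y)=\{\kappa\ge0\mid y^TF(\kappa)y>0\}.$$
By (2.1) and (2.2), $I(y)$ is nonempty. The function $(1+4\kappa)y^TF(\kappa)y$ is concave in $\kappa$, so $I(y)$ is a relatively open interval. It is bounded when $By\ne0$.

Suppose that $I(y_1)$ and $I(y_2)$ are disjoint. Then $y_1,y_2$ are not parallel, and some $\kappa_0$ outside both intervals separates them. Choose the sign of $y_2$ so that $y_1^TF(\kappa_0)y_2\le0$. Every $y$ on the segment $[y_1,y_2]$ then has $y^TF(\kappa_0)y\le0$, so $I(y)$ lies entirely to the left or entirely to the right of $\kappa_0$. Both alternatives define open subsets of the segment, and both occur. This contradicts connectedness.

The closures of the $I(y)$ therefore meet pairwise, and one of them is compact. So they have a common point $\kappa$, at which $M-B^T\tau_\kappa(R)B\succeq\varepsilon I$. If $\kappa=0$, increase it slightly. □

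### 2.2 Characterization of saddle points

Let $\hat\theta_1,\hat\theta_2$ be $\theta_1,\theta_2$ plus the indicator functions of $\mathcal X,\mathcal Y$. Saddle points are the solutions of
$$A^T\lambda^*\in\partial\hat\theta_1(x^*),\qquad B^T\lambda^*\in\partial\hat\theta_2(y^*),\qquad Ax^*+By^*=b .$$

Dividing the objective, the multiplier and $D_0$ by $\beta$, we may assume $\beta=1$. We may also *center* the problem at any saddle point. To do so, translate the variables, replace $\hat\theta_1$ by $\hat\theta_1(x^*+x)-\hat\theta_1(x^*)-(\lambda^*)^TAx$, and treat $\hat\theta_2$ in the same way. The scheme keeps its form. After centering, $b=0$, the origin is a saddle point, and $\hat\theta_i\ge\hat\theta_i(0)=0$.

The set
$$\mathcal S=\{(Ax,\ell)\mid A^T\ell\in\partial\hat\theta_1(x)\}$$
is monotone, and it contains $(0,0)$ for a centered problem.

## 3 Generalized ADMM with a relaxation matrix

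### 3.1 A reformulation

For a centered problem, put
$$z^k=\lambda^k+By^k,\qquad p^k=Ax^{k+1},\qquad d^k=y^k-y^{k-1}.$$
The optimality conditions of the subproblems show that (1.2) is equivalent to the linear relations
$$\begin{aligned}
e^k&=p^k+By^k, & z^{k+1}&=z^k-\Gamma e^k,\\
\ell^k&=z^k-By^k-e^k, & \eta^k&=B^T(z^k-By^k)-Dd^k,
\end{aligned}\tag{3.1}$$
together with the inclusions
$$(p^k,\ell^k)\in\mathcal S\quad(k\ge0),\qquad \eta^k\in\partial\hat\theta_2(y^k)\quad(k\ge1).\tag{3.2}$$
This reformulation does not use the symmetry of $R$.

By monotonicity, (3.2) makes the following quantities nonnegative for $k\ge2$:
$$\begin{aligned}
G_k&=(\eta^k)^Ty^k+(p^k)^T\ell^k,\\
Y_k&=(\eta^k-\eta^{k-1})^T(y^k-y^{k-1}),\\
X_k&=(p^k-p^{k-2})^T(\ell^k-\ell^{k-2}).
\end{aligned}$$

### 3.2 Basic properties

Fix $\kappa>0$ satisfying (1.7), and put $\sigma=\kappa/(1+4\kappa)$ and $\mu=\sigma\kappa$. Then
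$$\kappa-4\mu=\kappa(1-4\sigma)=\sigma.\tag{3.3}$$
For a pair $\xi=(e,d)$, define the quadratic forms
$$\Psi(\xi)=\|Bd\|^2+e^T\Gamma Bd,\qquad Q(\xi)=(1-4\sigma)\|e\|_N^2+2\sigma\Psi(\xi)+\|d\|_D^2 .$$
Completing the square gives
$$Q(\xi)=(1-4\sigma)\|e+\kappa N^{-1}\Gamma Bd\|_N^2+d^T\big(M-B^T\tau_\kappa(R)B\big)d .$$
Thus (1.7) says exactly that $Q$ is positive definite.

For $k\ge1$, let $\xi^k=(e^{k-1},d^k)$, $h^k=e^k+e^{k-1}$, and
$$\begin{aligned}
V_k&=\|y^k\|_D^2+\|z^{k+1}\|_{\Gamma^{-1}}^2,\\
W_k&=V_k+\|e^k\|_N^2+2\sigma\|e^{k-1}\|_N^2+\mu\|h^k\|_\Gamma^2+\kappa\|d^k\|_D^2+4\mu\Psi(\xi^k).
\end{aligned}$$

**Lemma 3.1.** *Any sequences satisfying (3.1), whether or not they satisfy (3.2), obey for $k\ge2$*
$$\begin{aligned}
W_{k-1}-W_k={}&2(G_k+\kappa Y_k+\mu X_k)+Q(\xi^k)+\kappa Q(\xi^k-\xi^{k-1})\\
&+\sigma\|h^{k-1}\|_N^2+\mu\|e^k-e^{k-2}\|_N^2 .
\end{aligned}\tag{3.4}$$

*Proof.* Write $\Delta a_k=a_k-a_{k-1}$. From (3.1),
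$$G_k=(z^k)^Te^k-\|e^k\|^2-(y^k)^TDd^k,$$
and hence
$$V_{k-1}-V_k=2G_k+\|e^k\|_N^2+\|d^k\|_D^2 .\tag{3.5}$$
Since $\eta^k-\eta^{k-1}=-B^T(\Gamma e^{k-1}+Bd^k)-D(d^k-d^{k-1})$,
$$-2Y_k=2\Psi(\xi^k)+\|d^k-d^{k-1}\|_D^2+\Delta\|d^k\|_D^2 .\tag{3.6}$$

Next put $u=e^k-e^{k-2}=h^k-h^{k-1}$ and $v=B(d^k+d^{k-1})$. Then
$$p^k-p^{k-2}=u-v,\qquad \ell^k-\ell^{k-2}=-\Gamma h^{k-1}-v-u .$$
Using $2u^T\Gamma h^{k-1}=\Delta\|h^k\|_\Gamma^2-\|u\|_\Gamma^2$, we obtain
$$-2X_k=-2\Psi(\xi^k+\xi^{k-1})+\|u\|_N^2+\Delta\|h^k\|_\Gamma^2 .\tag{3.7}$$
The parallelogram law and (3.3) give
$$2\kappa\Psi(\xi^k)-2\mu\Psi(\xi^k+\xi^{k-1})=2\sigma\Psi(\xi^k)+2\mu\Psi(\xi^k-\xi^{k-1})+4\mu\Delta\Psi(\xi^k).$$

Add $\kappa$ times (3.6) and $\mu$ times (3.7) to (3.5), and use the definition of $Q$. This yields
$$\begin{aligned}
V_{k-1}-V_k-2(G_k+\kappa Y_k+\mu X_k)={}&Q(\xi^k)+\kappa Q(\xi^k-\xi^{k-1})+\mu\|u\|_N^2\\
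&+\Delta\big(\mu\|h^k\|_\Gamma^2+\kappa\|d^k\|_D^2+4\mu\Psi(\xi^k)\big)\\
&+\|e^k\|_N^2-(1-4\sigma)\|e^{k-1}\|_N^2-\sigma\|e^{k-1}-e^{k-2}\|_N^2 .
\end{aligned}$$
By the parallelogram law, the last line equals
$$\Delta\big(\|e^k\|_N^2+2\sigma\|e^{k-1}\|_N^2\big)+\sigma\|h^{k-1}\|_N^2 .$$
This proves (3.4). □

Several terms of $W_k$ are indefinite, so its sign needs a separate argument. We use an artificial continuation of the iterates, in the spirit of the factorization arguments in [15].

**Lemma 3.2.** *Along the iterates of (1.2), $W_n\ge0$ for every $n\ge1$.*

*Proof.* Choose $s_1,s_2\in(0,1)$ with $s_1=\kappa(1-s_1)^2$ and $s_2=\mu(1-s_2)^2$. Keep all iterates up to index $n$, together with $z^{n+1}$. For $k>n$, redefine
$$y^k=s_1y^{k-1},\qquad \ell^k=s_2\ell^{k-2},$$
and let (3.1) determine $e^k,p^k,\eta^k$ and $z^{k+1}$. This does not change $W_n$.

The new sequences satisfy $z^{k+1}=-Rz^k+\Gamma(By^k+\ell^k)$ for $k>n$. Since $\|R\|<1$, they all decay geometrically, and $W_k\to0$. Summing (3.4) over $k>n$ gives
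$$W_n\ge2\sum_{k>n}(G_k+\kappa Y_k+\mu X_k).$$

In this sum, for $k>n$, the vectors $\eta^k$ and $p^k$ are multiplied respectively by
$$y^k+\kappa(2y^k-y^{k-1}-y^{k+1})\quad\text{and}\quad \ell^k+\mu(2\ell^k-\ell^{k-2}-\ell^{k+2}).$$
Both vanish by the choice of $s_1$ and $s_2$. The sum therefore equals
$$\kappa(1-s_1)(\eta^n)^Ty^n+\mu(1-s_2)\big[(p^n)^T\ell^n+(p^{n-1})^T\ell^{n-1}\big].$$
Only true iterates occur in this expression, so it is nonnegative by (3.2). □

## 4 Convergence analysis

### 4.1 Global convergence

**Theorem 4.1.** *Under condition (d) of Theorem 1.1, the scheme (1.2) converges on every admissible problem.*

*Proof.* Center the problem at an arbitrary saddle point. By Lemmas 3.1 and 3.2, $W_k$ is nonincreasing and nonnegative, and
$$\sum_{k\ge2}\big(2G_k+Q(\xi^k)\big)\le W_1 .\tag{4.1}$$
Since $Q$ is positive definite, $e^k\to0$ and $d^k\to0$. It follows that $W_k-V_k\to0$, so $V_k$ converges.

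The inequality $(\eta^k)^Ty^k\ge0$ implies $\|By^k\|^2\le\|z^k\|^2-2(y^k)^TDd^k$. Hence
$$V_k\ge\|y^k\|^2_{M-\frac12B^TB}+\|z^{k+1}\|^2_{\Gamma^{-1}-\frac12I}+\tfrac12\big(\|z^{k+1}\|^2-\|z^k\|^2\big)+(y^k)^TDd^k .$$
Both weight matrices are positive definite, because $\tau_\kappa(R)\succ\frac12I$ and $0\prec\Gamma\prec2I$. As $z^k=z^{k+1}+\Gamma e^k$, Young's inequality gives constants $c_1,c_2>0$ such that
$$V_k\ge c_1\big(\|y^k\|^2+\|z^{k+1}\|^2\big)-c_2\big(\|e^k\|^2+\|d^k\|^2\big).\tag{4.2}$$
Thus $(y^k,\lambda^k)$ is bounded.

Let $(y^\infty,\lambda^\infty)$ be its limit along a subsequence. Closedness of $\partial\hat\theta_2$ gives $B^T\lambda^\infty\in\partial\hat\theta_2(y^\infty)$.

Let $x^\infty$ solve the $x$-subproblem at $(y^\infty,\lambda^\infty)$. Then $(Ax^\infty,\ell^\infty)\in\mathcal S$, where $Ax^\infty+\ell^\infty=\lambda^\infty-By^\infty$. Since $p^k+\ell^k=\lambda^k-By^k$, monotonicity of $\mathcal S$ yields
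$$\|p^k-Ax^\infty\|\le\|(\lambda^k-By^k)-(\lambda^\infty-By^\infty)\| .$$
Along the subsequence, this and $e^k\to0$ give $Ax^\infty+By^\infty=0$, and so $\ell^\infty=\lambda^\infty$. Therefore $(x^\infty,y^\infty,\lambda^\infty)$ is a saddle point.

Now center at this saddle point. The convergent sequence $V_k$ tends to zero along the subsequence, so $V_k\to0$. By (4.2), $(y^k,z^k)\to0$. Finally, $p^k=e^k-By^k\to0$. □

### 4.2 Convergence rate

**Theorem 4.2.** *Assume condition (d), and let (1.1) be admissible with optimal value $\theta^*$. Put $\bar x_t=\frac1t\sum_{k=2}^{t+1}x^{k+1}$ and $\bar y_t=\frac1t\sum_{k=2}^{t+1}y^k$. Then*
$$|\theta_1(\bar x_t)+\theta_2(\bar y_t)-\theta^*|=O(1/t),\qquad \|A\bar x_t+B\bar y_t-b\|=O(1/t).$$

*Proof.* In the centered problem, the subgradient inequality gives $\hat\theta_1(x^{k+1})+\hat\theta_2(y^k)\le G_k$. By convexity and (4.1),
$$0\le\hat\theta_1(\bar x_t)+\hat\theta_2(\bar y_t)\le\frac{W_1}{2t}.$$
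By (3.1), $A\bar x_t+B\bar y_t=\Gamma^{-1}(z^2-z^{t+2})/t$, and $z^k$ is bounded. Undoing the centering changes the objective error by the product of $\lambda^*$ with this residual, which is $O(1/t)$. □

## 5 Optimality of the conditions

We now prove (b)⇒(c). Throughout this section, $\beta=1$, $A=I$ and $b=0$.

### 5.1 The bound on the proximal term

**Theorem 5.1.** *Let $R$ be symmetric with $\|R\|<1$, and suppose that (1.6) fails at $\bar y$. Then (1.2) has a nonconstant orbit of period two on a problem of the class in (b).*

*Proof.* Put $v=B\bar y\neq0$, $s=\bar r(v)$ and $\kappa=\kappa_s$. Then
$$\kappa\varphi(s)=\frac{1+s}2,\qquad \kappa(1+2\kappa)\varphi(s)=1 .$$
Define
$$e=2\kappa N^{-1}\Gamma v,\quad z=\tfrac12\Gamma e,\quad p=e-v,\quad \ell=-v-\kappa\Gamma v,\quad \eta=B^T(z-v)-2D\bar y .$$
The sequences $(-1)^k(\bar y,z,e,p,\ell,\eta)$ satisfy (3.1).

Using $2N^{-1}\Gamma-\Gamma=\varphi(R)$ and $z=\kappa\varphi(R)v$, we find
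$$p^T\ell=\|v\|^2-\kappa(1+2\kappa)\,v^T\varphi(R)v=0,$$
$$\eta^T\bar y=2\Big(\frac{3+s}4\|v\|^2-\bar y^TM\bar y\Big)\ge0 .$$
Take
$$\mathcal X=\mathbb Rp,\qquad \mathcal Y=\mathbb R\bar y,\qquad \theta_1=0,\qquad \theta_2(y)=\frac{\eta^T\bar y}{2\|\bar y\|^2}\|y\|^2 .$$
Then (3.2) holds. These sequences are therefore the iterates from $y^0=\bar y$, $\lambda^0=z-v$. □

For $R=rI$ we get $p=0$, which at the threshold recovers the example of [7, 9]. If $v$ is not an eigenvector of $R$, then $p\neq0$ and the $x$-block takes part in the oscillation.

### 5.2 The symmetry of $R$

**Theorem 5.2.** *If (b) holds for a real matrix $R$, then $R=R^T$ and $\|R\|<1$.*

*Proof.* For any symmetric $J$ with $0\preceq J\preceq I$, choose $\mathcal X=\operatorname{range}J$ and $\theta_1(x)=\frac12x^T(J^+-JJ^+)x$, where $J^+$ is the pseudoinverse. Then
$$p^k=J(z^k-2By^k).$$

*Step 1: two preliminary bounds.* Take $\mathcal Y=\{0\}$ and $J=gg^T$ with $\|g\|=1$. Then $g^Tz^{k+1}=-(g^TRg)\,g^Tz^k$. Convergence requires $p^k\to0$, so
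$$|g^TRg|<1\qquad\text{for all unit vectors }g.\tag{5.1}$$
In particular, $\Gamma$ is invertible. It remains to prove symmetry.

Choose $\bar y$ such that $v=B\bar y$ is a unit vector, and put $\delta=\bar y^TD\bar y>-1$. From now on, take $\mathcal Y=\mathbb R\bar y$ and $\theta_2=0$. With $y^k=t_k\bar y$, the $y$-subproblem becomes
$$v^Tz^k=t_k+\delta(t_k-t_{k-1}).\tag{5.2}$$
For $J=I/2$ and $z^0=0$, we have $z^k\equiv0$ and $t_k=\frac\delta{1+\delta}t_{k-1}$. The only primal solution is zero, so $\delta>-1/2$. Together with (5.1), this gives $1+\delta v^T\Gamma v>0$. Hence
$$H=\Gamma^{-1}+\delta vv^T$$
is invertible. Put $P=H^{-1}$ and write $P_{fg}=f^TPg$. It suffices to show that $P$ is symmetric.

*Step 2: slowly varying solutions.* Fix $f,g\perp v$. Let $\Pi$ be the orthogonal projector onto $\mathbb R(v+\varepsilon g)$. For small $\varepsilon>0$ we may take
$$J=\Pi+\varepsilon(I-\Pi)ff^T(I-\Pi)=vv^T+\varepsilon(vg^T+gv^T+ff^T)+O(\varepsilon^2).$$
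By (3.1) and (5.2), $(t_k,z^k)=\zeta^k(t,z)$ is a complex solution of the recursion when
$$t=\frac{v^Tz}{1+\delta(1-\zeta^{-1})},\qquad (\zeta-1)\Gamma^{-1}z+J(z-2tv)+tv=0 .$$
Substitute $\zeta=1+\varepsilon\nu$, eliminate $t$ and divide by $\varepsilon$. As $\varepsilon\to0$, the matrix acting on $z$ tends, locally uniformly in $\nu$, to
$$\nu H+vg^T-gv^T+ff^T .$$

Suppose that the determinant of this limit has a root with $\operatorname{Re}\nu>0$. Hurwitz's theorem then gives a solution with $|\zeta|>1$ for small $\varepsilon$. Its real or imaginary part is an unbounded orbit, contrary to (b).

The nonzero roots of the determinant are those of the cubic
$$\det\left(\nu I+\begin{pmatrix}P_{gv}&P_{gg}&P_{gf}\\-P_{vv}&-P_{vg}&-P_{vf}\\P_{fv}&P_{fg}&P_{ff}\end{pmatrix}\right)=\nu^3+a_1\nu^2+a_2\nu+a_3 .$$
The Routh–Hurwitz conditions therefore give
$$a_1\ge0,\qquad a_2\ge0,\qquad a_1a_2\ge a_3\qquad\text{for all }f,g\perp v .$$

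*Step 3: symmetry.* For $f=0$ we have $a_1=P_{gv}-P_{vg}$. Replacing $g$ by $-g$ shows that $P_{gv}=P_{vg}$ for all $g\perp v$. Consequently,
$$a_2=P_{vv}P_{gg}-P_{vg}^2+P_{vf}(P_{fg}-P_{gf}).$$
Scaling $g$ by small numbers of either sign shows that $P_{vf}(P_{fg}-P_{gf})\equiv0$.

Suppose that $P$ is not symmetric. Then $P_{fg}-P_{gf}$ is a nonzero polynomial on $v^\perp\times v^\perp$, so $P_{vf}\equiv0$. Thus $P$, $H$ and $\Gamma$ are block diagonal with respect to $\mathbb Rv\oplus v^\perp$. Moreover, $P=\Gamma$ on $v^\perp$, and
$$P_{vv}=\frac{v^T\Gamma v}{1+\delta v^T\Gamma v}>0 .$$
The last Routh–Hurwitz condition becomes
$$a_1a_2-a_3=P_{vv}\,(f^T\Gamma g)(f^T\Gamma^Tg)\ge0 .$$

Choose $g\perp v$ with $\Gamma g\ne\Gamma^Tg$. These two vectors lie in $v^\perp$ and, by (5.1), have the same positive inner product with $g$. They are therefore linearly independent. Some $f\perp v$ then makes the product above negative, a contradiction. □

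This completes the proof of Theorem 1.1.

## 6 Examples and parameter choices

### 6.1 The optimal linearization parameter

**Corollary 6.1.** *Let $R$ be symmetric with $\|R\|<1$, and let $D_0$ be given by (1.3) with $\tau>0$. Then (1.2) converges on all admissible problems with the given $B$ if and only if $\tau>\tau^*(B,R)$, where*
$$\|B\|^2\,\tau^*(B,R)=\max_{\|y\|=1,\ By\ne0}\frac{3+\bar r(By)}4\|By\|^2=\inf_{\kappa>0}\lambda_{\max}\big(B^T\tau_\kappa(R)B\big).$$

This is Theorem 1.1 with $M=\tau\|B\|^2I$. In particular, $\tau^*\le(3+\lambda_{\max}(R))/4$. The next result says exactly how much relaxation can be added without shortening the primal step.

**Corollary 6.2.** *Let $-1<r<1$, and let $R$ be symmetric with $rI\preceq R\prec I$. Then $\tau^*(B,R)=(3+r)/4$ if and only if*
$$B^T\big(\varphi(R)-\varphi(r)I\big)B\preceq\frac{(9-r^2)(1+r)}{(1-r)^2}\big(\|B\|^2I-B^TB\big).$$

*Proof.* We have $\tau_\kappa(R)\succeq\tau_\kappa(r)I$. By (2.1), $\tau_\kappa(r)$ approaches its minimum $(3+r)/4$ only as $\kappa\to\kappa_r$. So $\tau^*=(3+r)/4$ exactly when
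$$B^T\tau_{\kappa_r}(R)B\preceq\tfrac{3+r}4\|B\|^2I .$$
Now substitute
$$\tau_{\kappa_r}(R)=\frac{3+r}4I+\frac{(1-r)^2}{4(1+r)(3-r)}\big(\varphi(R)-\varphi(r)I\big).\qquad\square$$

For example, let $B=\operatorname{diag}(B_1,B_2)$ with $\|B_2\|^2=\|B_1\|^2/2$, and let $R=\operatorname{diag}(0,r_2I)$ with $0\le r_2<1$. The threshold stays at $3/4$ precisely when $r_2\le3\sqrt5-6\approx0.708$. By contrast, the scalar method with $r=0.7$ needs $\tau>0.925$.

### 6.2 Failure of the affine rule

By Jensen's inequality, $\bar r(v)\ge v^TRv/\|v\|^2$, with equality only when $v$ is an eigenvector of $R$. Thus (1.5) is necessary. It is sufficient for all $M$ only when the range of $B$ lies in a single eigenspace of $R$.

Failure occurs even with diagonal data. Take $B=I_2$ and $R=\operatorname{diag}(r_1,r_2)$ with $r_1\ne r_2$, and let $M=\frac14(3I+R)+\varepsilon I$. Each coordinate satisfies the scalar bound. Nevertheless, (1.6) fails at $y=(1,1)^T$ for small $\varepsilon>0$.

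For the choice (1.3), the threshold predicted by (1.5) exceeds $1/2$, while $\tau^*<1$. Their ratio can be arbitrarily close to two. Take
$$B=(\sqrt{1-\varepsilon},\sqrt\varepsilon)^T,\qquad R=\operatorname{diag}(\varepsilon-1,\,1-\varepsilon^2).$$
As $\varepsilon\to0$, we have $B^TRB\to-1$ and $B^T\varphi(R)B\to\infty$. The predicted threshold tends to $1/2$, and the true one tends to $1$.

The discrepancy is caused by the presence of two blocks. If $A=0$, then $e^k=By^k$. Under (1.5), identity (3.5) shows that the nonnegative quantity $V_k+\frac12\|e^k\|_N^2$ decreases at each step by at least
$$\|d^k\|^2_{D+\frac14B^TNB}+\tfrac14\|h^k\|_N^2 .$$
Hence $d^k,e^k\to0$, and the rest of the proof of Theorem 4.1 applies. So (1.5) is sufficient when $A=0$, in agreement with the scalar one-block result [8].

### 6.3 Diagonal steps and penalty matrices

Let $R=\operatorname{diag}(r_i)$ with $|r_i|<1$, and let $M=\operatorname{diag}(\rho_j)$. The Cauchy–Schwarz argument of [14] shows that (1.7) holds if, for one $\kappa>0$ common to all rows,
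$$\rho_j>\sum_i\tau_\kappa(r_i)\,|B_{ij}|\sum_l|B_{il}|\qquad\text{for every }j .$$
This rule needs no eigenvalue computation.

Finally, replace $\beta I$ by a penalty matrix $\Sigma\succ0$, and $\beta R$ by $\Sigma R$. Rescaling the constraints turns the scheme into (1.2) with relaxation matrix $\Sigma^{1/2}R\Sigma^{-1/2}$. By Theorem 5.2, convergence on all admissible problems requires $\Sigma R$ to be symmetric. Row-wise relaxation is therefore compatible with any diagonal penalty, but not with a penalty that couples rows having different factors. This holds even for $D_0=0$ and $B$ of full column rank.

## 7 Conclusions

We have characterized the constant relaxation matrices and proximal terms, subject to $M\succ0$, for which the generalized ADMM converges on all admissible problems with a given $B\ne0$. The bound $(3+r)/4$ survives direction by direction, provided that the relaxation factors are averaged with $\varphi$.

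The counterexamples use $A=I$ and transfer, through a right inverse, to any $A$ of full row rank. For a prescribed $A$ without full row rank, we have proved only sufficiency, and Section 6.2 shows that the condition can then be weakened for $A=0$. We have not determined the exact condition for such $A$, nor which permissible $R$ gives the fastest convergence.
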